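\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Quaternion matrix rank-one decomposition:\\ a short proof and its implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of He, Jiang and Zhu \cite{HJZ} that a positive semidefinite quaternion matrix of rank $r$ is a sum of $r$ rank-one terms which four given Hermitian matrices cannot tell apart. The proof consists of one minimization and one dimension count. It also covers the real and complex decompositions in \cite{SZ,HZ}, and in each domain it reaches the largest possible number of matrices.
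\end{abstract}

\section{Introduction}\label{sec:intro}

Quaternions provide a convenient language for color images, polarized signals and rotations, and optimization over quaternion variables has become a subject of its own. For example, Flamant et al.\ \cite{FMB} treat convex problems, while Liu and Wang \cite{LW} treat polynomial ones. For quadratic problems, a basic tool is the matrix rank-one decomposition of He, Jiang and Zhu \cite{HJZ}. They deduced from it a convexity theorem for five Hermitian forms, a lossless $\mathcal{S}$-procedure with four constraints, and an exact semidefinite relaxation of quadratic programs with four constraints. Our purpose is to give a simpler proof of this decomposition.

The decomposition writes a positive semidefinite matrix $X$ of rank $r$ as a sum of $r$ rank-one terms, each of which contributes the same amount to the inner product of $X$ with some prescribed matrices. Sturm and Zhang \cite{SZ} obtained it for \emph{one} real matrix, Huang and Zhang \cite{HZ} for \emph{two} complex matrices, and He, Jiang and Zhu for \emph{four} quaternion matrices. The proof in \cite{HJZ} takes the matrices in turn. It refers to the argument of \cite{HZ} for the first two. For each of the other two it runs a recursion on the rank, whose steps select two terms on opposite sides of the mean, solve a linear system to protect the equalities already obtained, and solve a quadratic equation to gain a new one. A second route, familiar in the complex domain \cite{DF,MT}, combines an induction on the dimension with a convexity theorem for numerical ranges, which then carries the difficulty.

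We handle the four matrices at once, with no induction, no root finding and no convexity theorem. Traceless Hermitian quaternion matrices of order two have five real parameters, so four homogeneous linear conditions leave a nonzero solution. The eigenvectors of this solution average the contributions of any two terms of a decomposition. A decomposition of least variance therefore has variance zero.

Both ingredients have predecessors. The closest is the proof in Horn and Johnson \cite[Section 2.2]{HJ} that a complex matrix is unitarily similar to one with constant diagonal, which equalizes two diagonal entries and appeals to compactness. Walgate et al.\ \cite{WSHV} also equalize pairs, by solving for two angles, and Wilf \cite{Wilf} proves the spectral theorem by minimizing a sum of squares. Viewing Hermitian forms in two variables as affine functions on a sphere underlies the work of Davis \cite{Davis} and, for quaternions too, of Binding \cite{Binding}. Counting the parameters of a perturbation $VZV^H$ is the standard device of rank reduction in semidefinite programming \cite{Pataki,Fay}. The contribution here is the observation that this count performs the whole pairwise step, so that the theorem of \cite{HJZ} follows in a few lines.

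Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} contains the proof, followed by a finite algorithm. The last two sections, on which the proof does not depend, discuss the joint numerical range (Section \ref{sec:jnr}) and the number of matrices allowed in each domain (Section \ref{sec:number}).

\section{Preliminaries}\label{sec:prelim}

We collect here the few facts of quaternion linear algebra that will be used; see \cite{Rodman,Zhang}.

\subsection{Quaternion Scalars, Vectors and Matrices}

The quaternions $\mH$ form an associative division algebra of dimension four over $\mR$. We write $\overline{w}$, $\re w$ and $|w|$ for the conjugate, the real part and the modulus of $w\in\mH$. Although multiplication is not commutative, $\re(pw)=\re(wp)$ for all $p,w\in\mH$. The conjugate transpose of matrices satisfies $(AB)^H=B^HA^H$. Vectors are columns, with $\|\bx\|^2=\bx^H\bx$, and matrices carry the real inner product $A\bullet B=\re\tr(A^HB)$.

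\subsection{Hermitian Matrices and the Spectral Theorem}

Let $\mcH^n$ be the real vector space of $n\times n$ quaternion matrices with $A=A^H$. For $A\in\mcH^n$, the quaternion $\bx^HAx$ equals its conjugate and is thus real. Hence
\[
A\bullet \bx\bx^H=\bx^HA\bx .
\]
We write $A\succeq0$ if this number is nonnegative for all $\bx\in\mH^n$.

The only result we quote is the spectral theorem: every $Z\in\mcH^n$ has real eigenvalues $\lambda_1,\dots,\lambda_n$ and orthonormal eigenvectors $\be_1,\dots,\be_n\in\mH^n$ such that
\begin{equation}\label{eq:spectral}
Z=\sum_{i=1}^n\lambda_i\be_i\be_i^H\quad\text{and}\quad I=\sum_{i=1}^n\be_i\be_i^H .
\end{equation}
Consequently $\tr Z=\sum_i\lambda_i$ and $Z\bullet Z=\sum_i\lambda_i^2$, and the rank of $Z$ is the number of nonzero $\lambda_i$. In particular, a positive semidefinite matrix of rank $r$ is a sum of $r$ matrices of the form $\bx\bx^H$.

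\section{The Quaternion Matrix Rank-One Decomposition}\label{sec:main}

In the real domain, Sturm and Zhang \cite{SZ} established \eqref{eq:main} below for $k=1$. In the complex domain, Huang and Zhang \cite{HZ} established it for $k=1,2$. We now state the quaternion theorem and prove it without using either result.

\begin{theorem}[He, Jiang and Zhu \cite{HJZ}]\label{thm:main}
Let $A_1,A_2,A_3,A_4\in\mcH^n$, and let $X\in\mcH^n$ be positive semidefinite of rank $r\ge1$. Then there are $\bx_1,\dots,\bx_r\in\mH^n$ such that
\begin{equation}\label{eq:main}
X=\sum_{i=1}^r\bx_i\bx_i^H\quad\text{and}\quad \bx_i^HA_k\bx_i=\frac{A_k\bullet X}{r}
\end{equation}
for $i=1,\dots,r$ and $k=1,2,3,4$.
\end{theorem}

\begin{proof}
Define the real linear map $\Phi:\mcH^n\to\mR^4$ by $\Phi(Y)=(A_1\bullet Y,\dots,A_4\bullet Y)$. The set of tuples $(\bx_1,\dots,\bx_r)$ with $X=\sum_i\bx_i\bx_i^H$ is nonempty and closed, and it is bounded because $\sum_i\|\bx_i\|^2=\tr X$. Choose a tuple in this set that minimizes
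\[
\sum_{i=1}^r\|\bd_i\|^2,\quad\text{where}\quad \bd_i=\Phi(\bx_i\bx_i^H).
\]
Since $\sum_i\bd_i=\Phi(X)$, it suffices to show that $\bd_i=\bd_j$ for all $i\ne j$.

Let $V=[\bx_i\ \ \bx_j]\in\mH^{n\times2}$. The traceless Hermitian matrices
\begin{equation}\label{eq:Z}
Z=\begin{pmatrix}t&\overline{w}\\ w&-t\end{pmatrix},\qquad t\in\mR,\ w\in\mH,
\end{equation}
form a real vector space of dimension $5>4$, so $\Phi(VZV^H)=0$ for some such $Z\neq0$. Its eigenvalues are opposite and nonzero, and we scale $Z$ to make them $\pm1$. By \eqref{eq:spectral}, we have $I=\be\be^H+\bff\bff^H$ and $Z=\be\be^H-\bff\bff^H$ for some $\be,\bff\in\mH^2$. Thus $\bu=V\be$ and $\bv=V\bff$ satisfy
\[
\bu\bu^H+\bv\bv^H=VV^H=\bx_i\bx_i^H+\bx_j\bx_j^H
\quad\text{and}\quad
\bu\bu^H-\bv\bv^H=VZV^H .
\]
By the first identity, replacing $\bx_i,\bx_j$ with $\bu,\bv$ gives another decomposition of $X$. Applying $\Phi$ to both identities gives $\Phi(\bu\bu^H)=\Phi(\bv\bv^H)=(\bd_i+\bd_j)/2$. Minimality now yields
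\[
0\le 2\left\|\frac{\bd_i+\bd_j}{2}\right\|^2-\|\bd_i\|^2-\|\bd_j\|^2=-\frac12\|\bd_i-\bd_j\|^2,
\]
and hence $\bd_i=\bd_j$.
\end{proof}

The appeal to \eqref{eq:spectral} for $Z$ is only a convenience. If \eqref{eq:Z} is scaled so that $t^2+|w|^2=1$ and $t\ge0$, then direct multiplication gives $\be\be^H=(I+Z)/2$ and $\bff\bff^H=(I-Z)/2$ for
\[
\be=\frac{1}{\sqrt{2+2t}}\begin{pmatrix}1+t\\ w\end{pmatrix},\qquad
\bff=\frac{1}{\sqrt{2+2t}}\begin{pmatrix}-\overline{w}\\ 1+t\end{pmatrix}.
\]

The proof in \cite{HJZ} also computes the decomposition in finitely many steps, which a minimization does not. For readers who need this, the same dimension count gives a finite procedure once midpoints are replaced by running averages.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1} Rank-one decomposition by running averages
\smallskip\hrule\smallskip
\textbf{Input:} $A_1,\dots,A_4\in\mcH^n$ and any decomposition $X=\sum_{i=1}^r\bx_i\bx_i^H$.\\
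\textbf{Output:} vectors $\bx_1,\dots,\bx_r$ satisfying \eqref{eq:main}.\\
\textbf{For} $i=1,\dots,r-1$ and, within each $i$, \textbf{for} $j=i+1,\dots,r$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $V=[\bx_i\ \ \bx_j]$, $s=1/(j-i+1)$ and $D=\diag(1-s,s)$.
\item Find a nonzero $Z$ of the form \eqref{eq:Z} with $\Phi(VZV^H)=0$.
\item Find $\alpha\in\mR$ such that $P=D+\alpha Z$ satisfies $P\bullet P=1$.
\item Write $P=\be\be^H$ and $I-P=\bff\bff^H$, and replace $(\bx_i,\bx_j)$ by $(V\be,V\bff)$.
\end{enumerate}
\hrule
\end{minipage}
\medskip

The quadratic equation in Step 3 has a real root because $D\bullet D\le1$ and $Z\ne0$. The two eigenvalues of $P$ have sum $1$ and sum of squares $1$, so they are $1$ and $0$, and Step 4 is possible. This step preserves $X$ and replaces $\bd_i=\Phi(\bx_i\bx_i^H)$ by
\[
\Phi(VPV^H)=\Phi(VDV^H)=(1-s)\bd_i+s\bd_j .
\]
By induction on $j$, the new $\bd_i$ is the average of the values that $\bd_i,\dots,\bd_j$ had at the start of pass $i$. If the earlier passes left $\bd_1=\dots=\bd_{i-1}=\Phi(X)/r$, then $\bd_i,\dots,\bd_r$ have average $\Phi(X)/r$, so pass $i$ ends with $\bd_i=\Phi(X)/r$. After the last pass, $\bd_r$ has this value too, since $\sum_i\bd_i=\Phi(X)$. The algorithm makes $r(r-1)/2$ updates in a fixed order. The method of \cite{HJZ} makes only $O(r)$ updates, so we claim no gain in speed.

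\section{The Joint Numerical Range}\label{sec:jnr}

The joint numerical range of $A_1,\dots,A_m\in\mcH^n$ is the set
\[
\mathcal{F}(A_1,\dots,A_m)=\left\{(\bx^HA_1\bx,\dots,\bx^HA_m\bx)\ :\ \bx\in\mH^n,\ \|\bx\|=1\right\}.
\]
Its convexity in the quaternion domain was studied by Au-Yeung and Poon \cite{AP}; see also \cite{Binding,Fay}. In the complex domain, convexity gives the usual proof of Parker's theorem on constant diagonals: find a unit vector that attains the average of the diagonal, pass to its orthogonal complement, and repeat. This argument appears in \cite[Proposition 3.1]{MT} and \cite[Proposition 13]{DF}.

The same argument would prove Theorem \ref{thm:main} if one wrote $X=WW^H$ with $W\in\mH^{n\times r}$ and applied it to the matrices $W^HA_kW$. It needs the following known statement as an input. In our approach that statement comes out as a consequence.

\begin{corollary}
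For all $n\ge1$ and $A_1,\dots,A_4\in\mcH^n$, the set $\mathcal{F}(A_1,\dots,A_4)$ is convex.
\end{corollary}

\begin{proof}
Given unit vectors $\by,\bz$ and $s\in[0,1]$, let $X=(1-s)\by\by^H+s\bz\bz^H$ and $c_k=A_k\bullet X$. We must show that $(c_1,\dots,c_4)$ lies in the set. Since $\tr X=1$, we have $(A_k-c_kI)\bullet X=0$. Theorem \ref{thm:main}, applied to the matrices $A_k-c_kI$, gives $\bx\neq0$ with $\bx^HA_k\bx=c_k\|\bx\|^2$ for all $k$. Now normalize $\bx$.
\end{proof}

This also locates the saving in Section \ref{sec:main}. The induction on the dimension must attain an exact average, and so must divide segments in prescribed ratios, as Step 3 of Algorithm 1 does. The minimization needs only midpoints, and for a midpoint the condition on $Z$ is linear and homogeneous.

\section{The Number of Matrices in Each Domain}\label{sec:number}

The decompositions in \cite{SZ}, \cite{HZ} and \cite{HJZ} admit one, two and four matrices, and the Pauli matrices show that three complex matrices are too many \cite[Remark 16]{DF}. Our proof depends on the scalars only through the dimension of the space \eqref{eq:Z}, so it gives the three decompositions together. A variant of the Pauli example shows that nothing is lost in the count.

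\begin{theorem}
Let $\mF$ be $\mR$, $\mC$ or $\mH$, and let $m=\dim_{\mR}\mF$. For any $m$ Hermitian matrices $A_k$ and any $X\succeq0$ of rank $r\geq1$, all of order $n$ over $\mF$, there are $\bx_1,\dots,\bx_r\in\mF^n$ satisfying \eqref{eq:main}. For every $r\ge2$, the corresponding statement with $m+1$ matrices is false.
\end{theorem}

\begin{proof}
With $w\in\mF$, the space \eqref{eq:Z} has dimension $m+1$, while $\Phi$ takes values in $\mR^m$. The proof of Theorem \ref{thm:main} therefore applies unchanged.

For the second assertion, let $n=r$ and $X=I$. Let $w_1,\dots,w_m$ be a basis of $\mF$ over $\mR$, let $E_{pq}$ denote the matrix units, and take
\[
A_k=w_kE_{12}+\overline{w_k}E_{21}\quad(k=1,\dots,m),\qquad A_{m+1}=E_{11}.
\]
Suppose that \eqref{eq:main} holds for these matrices, and let $a_i,b_i$ be the first two entries of $\bx_i$. The equation for $A_{m+1}$ gives $|a_i|^2=1/r$. The others give $\re(w_kb_i\overline{a_i})=0$ for $k=1,\dots,m$, whence $b_i\overline{a_i}=0$. Thus every $b_i$ vanishes, contrary to $\sum_i|b_i|^2=X_{22}=1$.
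\end{proof}

\end{document}
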